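\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Root-Finding Exponent of Sampling-Consistent Binary Markov Branching Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many edges of an unrooted random binary tree with about $n$ leaves must be listed in order to catch the root with a fixed probability. For every sampling-consistent binary Markov branching model, with the splitting law known but otherwise arbitrary, we show that the answer is $n^{\kappa+o(1)}$. We give $\kappa$ explicitly in terms of a relative entropy between two Poisson processes. The exponent is smaller than one for every such model except the uniform tree, which is a quantitative form, for this class, of a theorem of Steel. It is zero unless the splitting law has an asymptotically exact power tail. For regularly varying splitting laws of index in $(0,1)$ without erosion, we also show that boundedly many edges suffice when the entropy exceeds one.
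\end{abstract}

\section{Introduction}

A root-finding algorithm is shown a random tree whose root has been forgotten, and returns a short list that should contain the root. For uniform attachment, Bubeck, Devroye and Lugosi \cite{bdl} proved that the length of the list need not grow with the tree. Khim and Loh \cite{kl} did the same for diffusions on regular trees. In both models it is optimal to rank the vertices by a product of subtree sizes \cite{cx}, and error probability $\varepsilon$ requires $\exp\{\Theta(\sqrt{\log(1/\varepsilon)})\}$ vertices \cite{abfklt}. The analysis of this product in \cite{bdl,kl} uses the variable
$$X=\prod_{i\geq1}\min\{E_1+\cdots+E_i,1\},\qquad E_1,E_2,\ldots\stackrel{iid}{\sim}\text{Exp}(\lambda),$$
which records the mass shed along a path from the root. Justice and Shyamalkumar \cite{js} viewed $X$ as a functional of a Poisson process. They proved that, for every $\lambda$, the best moment bound on its lower tail is asymptotically sharp on the logarithmic scale.

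The rate $\lambda$ describes how mass is divided at a branch point. We ask what the cost of root-finding is when the whole law of this division is left free. The natural setting is the class of Markov branching trees introduced by Aldous \cite{aldous} as models of phylogenies. Let $c\geq0$, and let $\nu$ be a measure on $(0,1)$, symmetric about $1/2$, with $\int y(1-y)\,\nu(dy)<\infty$ and $(\nu,c)\neq(0,0)$. A finite set of leaves is split into two nonempty parts, a particular split into parts of sizes $i$ and $j$ being chosen with probability proportional to
\begin{equation}\label{w}
w(i,j)=\int y^i(1-y)^j\,\nu(dy)+c\,\ind\{i=1\}+c\,\ind\{j=1\}.
\end{equation}
The parts are split independently in the same way until only singletons remain. We call the resulting rooted tree an \emph{ordinary tree}. The set of leaves below a vertex of a rooted tree is a \emph{clade}, and $c$ is the \emph{erosion} coefficient. These models are sampling consistent: deleting a given leaf from an ordinary tree yields an ordinary tree. Conversely, every sampling-consistent binary Markov branching model has this form \cite[Corollary 4]{hmpw}. Examples include the Yule tree, the comb, Aldous's beta-splitting trees, Ford's alpha trees, and the uniform tree, for which $c=0$ and $\nu(dy)=(y(1-y))^{-3/2}dy$.

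Take an ordinary tree on $\{0,1,\ldots,n\}$ and erase its root, merging the two edges there into one edge $e^*$. Let $T$ be the resulting unrooted tree. We write $K(n,\varepsilon)$ for the least $K$ such that some rule $H$, which may depend on $\nu$ and $c$, selects at most $K$ edges and satisfies $\prob(e^*\in H(T))\geq1-\varepsilon$.

The closest earlier results concern single models or exact symmetry. Steel and McKenzie \cite{sm} showed that a single guess finds the root of a large Yule tree with probability about $0.15$. In the uniform tree, $e^*$ is a uniformly distributed edge given $T$. Steel \cite{steel} proved that no other exchangeable sampling-consistent model has this property. Haas, Pitman and Winkel \cite{hpw} proved a continuum analogue, characterizing the stable trees among self-similar fragmentation trees by invariance under re-rooting. These two theorems show that the shape carries some information about the root, but they do not measure it.

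In this paper, we determine the growth exponent of $K(n,\varepsilon)$ for every pair $(\nu,c)$. Put
$$\mu(dy)=(1-y)\,\nu(dy)+c\,\delta_1(dy),\qquad\bar\mu(y)=\mu((y,1]),$$
and for $0<\alpha<1$ define a measure on $(0,1)$ by
$$\rho_\alpha(dy)=\frac{\alpha\sin(\pi\alpha)}{\pi}\,y^{-1-\alpha}(1-y)^{\alpha-1}dy.$$
The constant is chosen so that $\int-\log(1-y)\,\rho_\alpha(dy)=1$. For two measures let $I(\rho\,|\,\sigma)=\int(r\log r-r+1)\,d\sigma$ if $\rho$ has a density $r$ with respect to $\sigma$, and $I(\rho\,|\,\sigma)=\infty$ otherwise. Finally, set
\begin{equation}\label{kappa}
D=\inf_{0<\alpha<1,\ b>0}I(\rho_\alpha\,|\,b\mu),\qquad
\kappa=\begin{cases}\max\{1-D,0\}&\text{if }c=0,\\0&\text{if }c>0.\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, is that for each fixed $\varepsilon\in(0,1)$,
$$K(n,\varepsilon)=n^{\kappa+o(1)}.$$
It requires neither a density for $\nu$ nor any condition on its tail. It implies that the root of every non-uniform model in the class can be confined to a polynomially small fraction of the edges.

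We start from a Poisson description of a path from the root. For regularly varying $\bar\mu$, this leads to a moment bound for a generalized subtree product. Next we show by a change of measure that the best such bound has the correct exponent. The remaining splitting laws require a different idea. The subtrees met near the root occur in nearly exchangeable order, and we prove that an ordinary tree without erosion can imitate this only if $\bar\mu$ is regularly varying.

Throughout, $C$ denotes a constant that does not depend on $n$, and $O_P(1)$ denotes a tight sequence. Regular variation always refers to $y\downarrow0$, and ``index $\alpha$'' means that $\bar\mu(ty)/\bar\mu(y)\to t^{-\alpha}$. Since $\bar\mu$ is monotone and integrable, an index must lie in $[0,1]$. We refer to \cite{bgt} for Karamata's theorem and Potter's bounds.

\section{A Poisson Representation and a Moment Bound}

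We hang $T$ from leaf $0$ and regard it as a rooted tree on $[n]=\{1,\ldots,n\}$. It then has one edge above each of its $2n-1$ clades. Clades of $T$ are always meant in this sense.

Consider a Poisson process of atoms $(t,y)$ with intensity $dt\,\mu(dy)$. At each atom, choose a subset of $[n]$ by including every leaf independently with probability $y$. In addition, choose each singleton at rate $c$. The nonempty chosen sets $A_1,A_2,\ldots$, in order of time, are called \emph{marks}. They are iid, and each is uniform given its size. The nonempty sets among the $A_i\setminus(A_1\cup\cdots\cup A_{i-1})$ are the \emph{bushes} $B_1,\ldots,B_J$. We put
$$F_j=B_1\cup\cdots\cup B_j,\qquad S_j=|F_j|.$$
The following spinal decomposition is well known; see \cite{hmpw,hpw}.

\begin{lemma}\label{spine}
The pair $(T,e^*)$ can be generated as follows. The bushes carry independent ordinary trees, the clade $F_j$ has children $F_{j-1}$ and $B_j$ for $2\leq j\leq J$, and $e^*$ is the edge above $F_1=B_1$.
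\end{lemma}

\begin{proof}
In the original rooted tree, follow the path from the root to leaf $0$. When $m$ other leaves remain, a given set of $k\geq1$ of them splits off with probability proportional to
$$w(k,m-k+1)=\int y^k(1-y)^{m-k}\mu(dy)+c\,\ind\{k=1\}.$$
This is the rate at which that set becomes the next bush. The subtrees along the path are therefore independent ordinary trees on $B_1,\ldots,B_J$. Hanging the tree from leaf $0$ reverses their order.
\end{proof}

For a nonzero measure $\sigma$ on $(0,1)$ with $\int y\,\sigma(dy)<\infty$, let $Y_t$ be the product of $1-y$ over the atoms up to time $t$ of a Poisson process with intensity $dt\,\sigma(dy)$. Let $\cZ(\sigma)$ be the closure of $\{1-Y_t:t\geq0\}$, a set of Lebesgue measure zero. When $c=0$ and $\sigma=\mu$, each leaf is unmarked at time $t$ with conditional probability $Y_t$. The bushes can then be obtained by giving the leaves iid uniform positions in $[0,1]$ and grouping them by the gaps of $\cZ(\mu)$, from left to right.

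\begin{remark}
For the Yule tree, $\mu(dy)=(1-y)\,dy$ and the jumps of $-\log Y_t$ are iid $\text{Exp}(2)$. The product of $\min\{-\log Y_t,1\}$ over the jump times is the variable $X$ of \cite{js} with $\lambda=2$.
\end{remark}

We recall some standard properties of $I$. For Radon measures on $(0,1)$,
\begin{equation}\label{var}
\int\big(\sqrt{d\rho}-\sqrt{d\sigma}\big)^2\leq I(\rho\,|\,\sigma)=\sup_{\Phi}\left\{\int\Phi\,d\rho-\int(e^\Phi-1)\,d\sigma\right\},
\end{equation}
where $\Phi$ ranges over the continuous functions with compact support in $(0,1)$. Also, the laws of two Poisson processes with $\sigma$-finite intensities $\rho$ and $\sigma$ have relative entropy $I(\rho\,|\,\sigma)$ and Hellinger affinity $\exp\{-\frac12\int(\sqrt{d\rho}-\sqrt{d\sigma})^2\}$; see \cite{leskela}.

\begin{lemma}\label{dual}
Let $c=0$, $\alpha\in(0,1)$ and $d<D$. There is a continuous $\Phi$ with compact support in $(0,1)$ such that $\int\Phi\,d\rho_\alpha>d$ and $\int(e^\Phi-1)\,d\mu<0$.
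\end{lemma}

\begin{proof}
Let $v$ be the supremum of $\int\Phi\,d\rho_\alpha$ under the convex constraint $\int(e^\Phi-1)\,d\mu<0$, which is feasible since $\mu\neq0$. We may assume $v<\infty$. Lagrange duality gives $b\geq0$ such that $\int\Phi\,d\rho_\alpha-b\int(e^\Phi-1)\,d\mu\leq v$ for all $\Phi$. This is impossible for $b=0$. Hence $v\geq I(\rho_\alpha\,|\,b\mu)\geq D$ by \eqref{var}.
\end{proof}

Such a $\Phi$ defines our estimator. For a leaf $\ell$ of a rooted tree $\tau$, let $V_0\supset V_1\supset\cdots\supset V_h=\{\ell\}$ be the clades containing $\ell$, and put
$$\chi_\tau(\ell)=\prod_{i=1}^h\exp\Phi\left(1-\frac{|V_i|}{|V_{i-1}|}\right).$$
We will look for $e^*$ near the leaves with the largest values of $\chi_T$.

\begin{theorem}\label{upper}
Suppose that $c=0$ and that $\bar\mu$ is regularly varying with index $\alpha\in(0,1)$. For $0<d<D$ and $\varepsilon\in(0,1)$, there is a constant $C$ such that for all $n$,
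$$K(n,\varepsilon)\leq C\sum_{k=1}^nk^{-d}.$$
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma \ref{dual}. For an ordinary tree $\tau$ with $m$ leaves, let $a_m=m^{-1}\E\sum_\ell\chi_\tau(\ell)$. Conditioning on the first split gives
$$a_m=\frac1{Z_m}\sum_{k=1}^{m-1}\binom mk w(k,m-k)\left(1-\frac km\right)e^{\Phi(k/m)}a_{m-k},$$
where $Z_m$ is the normalizing constant for \eqref{w}. For $\Phi=0$ the coefficients sum to one. In general they therefore sum to
$$1+\frac1{Z_m}\int\E f\big(\Bin(m,y)/m\big)\,\nu(dy),\qquad f(y)=(1-y)(e^{\Phi(y)}-1).$$
Since $|f(y)|\leq Cy(1-y)$, the integral tends to $\int(e^\Phi-1)\,d\mu<0$ by dominated convergence. The sum is thus at most one for large $m$, and so
\begin{equation}\label{am}
\sup_ma_m<\infty.
\end{equation}

We now turn to the path to $e^*$. For $j\geq2$ let $\xi_j=\Phi(|B_j|/S_j)-d\log(S_j/S_{j-1})$. Then $e^{-\theta\xi_j}-1=\psi(|B_j|/S_{j-1})$, where
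$$\psi(t)=(1+t)^{\theta d}e^{-\theta\Phi(t/(1+t))}-1.$$
The substitution $y=t/(1+t)$ turns $t^{-1-\alpha}dt$ into a multiple of $\rho_\alpha$. As a function of $\theta$, the integral $\int_0^\infty\psi(t)t^{-1-\alpha}dt$ therefore vanishes at zero, and its derivative there is a positive multiple of $d-\int\Phi\,d\rho_\alpha<0$. Fix $\theta\in(0,\alpha/d)$ that makes it negative. By Lemma \ref{rv} in the appendix, there is an integer $\omega$ such that
$$\E\big[e^{-\theta\xi_j}\,\big|\,B_1,\ldots,B_{j-1}\big]\leq1\qquad\text{when }\omega\leq S_{j-1}\leq n/\omega.$$
By the maximal inequality for nonnegative supermartingales, the partial sums of these $\xi_j$ all exceed $-x$ with probability at least $1-e^{-\theta x}$.

For the other steps we use $|\xi_j|\leq C\log(S_j/S_{j-1})$. Those with $S_{j-1}>n/\omega$ contribute at most $C\log\omega$. Those with $S_{j-1}<\omega$ contribute at most $C\log S_{j_0}$, where $j_0$ is the first index with $S_{j_0}\geq\omega$. Marks of size at least $\omega$ arrive at rate at least $\bar\mu(\omega/n)/2$. Marks of size at least $x$ arrive at rate at most
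$$\int\min\{ny/x,1\}\,\mu(dy)\sim\frac{\bar\mu(x/n)}{1-\alpha}.$$
Hence the first mark of size at least $\omega$ has size $O_P(1)$, and $S_1\leq S_{j_0}=O_P(1)$. Altogether, simultaneously for all $j$,
\begin{equation}\label{drift}
\sum_{i=2}^j\Phi(|B_i|/S_i)\geq d\log S_j-O_P(1).
\end{equation}

Let $\ell^*$ be the smallest leaf of $B_1$. The number $R$ of leaves with $\chi_T(\ell)\geq\chi_T(\ell^*)$ is at most $\sum_\ell\chi_T(\ell)/\chi_T(\ell^*)$. For $\ell\in B_j$, the factors from above $F_j$ cancel in this ratio. By Lemma \ref{spine}, \eqref{am} and \eqref{drift},
\begin{align*}
\E[R\,|\,B_1,\ldots,B_J]&\leq Ce^{S_1\|\Phi\|_\infty}\sum_{j=1}^J|B_j|\exp\Big\{-\sum_{i=2}^j\Phi(|B_i|/S_i)\Big\}\\
&\leq O_P(1)\sum_{j=1}^J|B_j|S_j^{-d}\leq O_P(1)\sum_{k=1}^nk^{-d}.
\end{align*}
So for a large constant $x$, with probability at least $1-\varepsilon$, both $S_1\leq x$ and $R\leq x\sum_kk^{-d}$. Take the $\lceil x\sum_kk^{-d}\rceil$ leaves with the largest $\chi_T$, and output the $\lceil x\rceil$ lowest edges above each. On that event the output contains $e^*$.
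\end{proof}

\section{A Matching Lower Bound}

The measure $\rho_\alpha$ also describes the path to the root when it is read from the top. We use the following fact about the closed range $\mathcal R$ of an $\alpha$-stable subordinator. If $\delta>0$ and $g=\max(\mathcal R\cap[0,\delta])$, then
\begin{equation}\label{bridge}
\{1-z/g:z\in\mathcal R\cap[0,g]\}\text{ has the law of }\cZ(\rho_\alpha),
\end{equation}
and this set is independent of $(g,\mathcal R\cap[g,\infty))$. Both sets in \eqref{bridge} are distributed as the zero set of a Bessel bridge of dimension $2-2\alpha$; see \cite[Section 8]{gp} and \cite[Chapter 4]{pitman}. The proof below compares $e^*$ with the edge at which a new leaf would attach, using the change of measure familiar from Stein's lemma in hypothesis testing.

\begin{theorem}\label{lower}
Suppose that $c=0$ and $0\leq a<1-D$. For any rules $H$ selecting at most $n^a$ edges, $\prob(e^*\in H(T))\to0$.
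\end{theorem}

\begin{proof}
Choose $\alpha$ and $b$ with $I:=I(\rho_\alpha\,|\,b\mu)<1-a$.

For a set $F$ of $m$ leaves and a measure $\sigma$, define the law $P_\sigma$ of a pair $(\tau,e)$ as follows. Generate bushes $B^1,\ldots,B^h$ of $F$ using the intensity $\sigma$ in place of $\mu$. Let $\tau$ have the clades $B^i\cup\cdots\cup B^h$ and an independent ordinary tree on each bush, with an edge above every clade. Let $e$ be the edge above $B^h$.

\emph{Step 1: the edge is hard to find under $P_{b\mu}$.} By the proof of Lemma \ref{spine}, $P_{b\mu}$ is obtained from an ordinary tree on $F$ and one extra leaf, by deleting that leaf and recording where it was attached. By sampling consistency we can add infinitely many extra leaves. The edges $e_1,e_2,\ldots$ of $\tau$ to which they attach are exchangeable given $\tau$. Write $p(e)=\prob(e_1=e\,|\,\tau)$. De Finetti's theorem and Jensen's inequality give
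$$\E\sum_ep(e)^r\leq\prob(e_1=\cdots=e_r).$$
In the tree on $F$ and the first $r$ extra leaves, the extra leaves occupy a uniformly random $r$-subset of the leaf positions. If $e_1=\cdots=e_r$, they lie within distance $r+1$ of each other. Since degrees are bounded, there are at most $C_rm$ such subsets. The right side is therefore at most $C_rm^{1-r}$, and any rule $H'$ selecting at most $n^a$ edges satisfies
\begin{equation}\label{null}
P_{b\mu}(e\in H'(\tau))\leq n^a\,\E\max_ep(e)\leq C_rn^am^{-1+1/r}.
\end{equation}

\emph{Step 2: it is hard to find under $P_{\rho_\alpha}$.} Fix $\eta>0$ and let $t=\lceil(1+\eta)\log n\rceil$. Let $\Lambda$ be the likelihood ratio of the atoms up to time $t$ under $\rho_\alpha$ against $b\mu$. Under $P_{\rho_\alpha}$, both $\log\Lambda$ and $-\log Y_t$ are sums of $t$ iid integrable variables, with means $I$ and $1$ respectively. So with probability $1-o(1)$, uniformly in $m\leq n$, we have $\Lambda\leq e^{(I+\eta)t}$ and every leaf is marked by time $t$. On this event $(\tau,e)$ does not depend on later atoms. Given the atoms, the rest of the construction is the same under both laws. Thus for $n^{1-\eta}\leq m\leq n$, \eqref{null} gives
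\begin{equation}\label{alt}
P_{\rho_\alpha}(e\in H'(\tau))\leq o(1)+C_rn^{(I+\eta)(1+\eta)+a-(1-\eta)(1-1/r)}.
\end{equation}
We fix $\eta$ small and $r$ large, so that this tends to zero uniformly in $H'$ and $m$.

\emph{Step 3: reduction to $P_{\rho_\alpha}$.} Let $\mu_*(dy)=\frac{\alpha\sin(\pi\alpha)}{\pi b}y^{-1-\alpha}dy$ on $(0,\infty)$. The measure $\rho_\alpha/b$ is at finite Hellinger distance from $\mu_*$ by inspection, and from $\mu$ by \eqref{var}. In particular $\mu$ is infinite. The Poisson processes driven by $\mu$ and $\mu_*$ on a time interval $[0,t_0]$ thus have total variation distance tending to zero with $t_0$.

Modify the construction of Lemma \ref{spine} by using $\mu_*$ up to and including the atom that makes $1-Y_t$ exceed $\delta$, and $\mu$ afterwards. An atom with $y\geq1$ marks every leaf, and the bushes still carry ordinary trees. As $\delta\to0$, the crossing time tends to zero in probability. Hence the modification changes the law of $(T,e^*)$ in total variation by at most some $\gamma(\delta)$ that does not depend on $n$ and tends to zero with $\delta$.

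Until the crossing, $1-Y_t$ makes jumps of size $z$ at rate $Y_{t-}^\alpha\,\mu_*(dz)$, so it is a time change of a stable subordinator. Let $g$ be its value just before the crossing, and let $F$ be the set of leaves with positions in $[0,g]$. Since $g>0$ and its law does not depend on $n$, we have $|F|\geq n^{1-\eta}$ with probability $1-o(1)$. Condition on $F$ and on the bushes outside $F$, together with their order and their trees. By \eqref{bridge}, the subtree of $T$ on $F$ and the edge $e^*$ have conditional law $P_{\rho_\alpha}$. The rest of $T$ is fixed by the conditioning. So \eqref{alt} gives $\limsup_n\prob(e^*\in H(T))\leq\gamma(\delta)$, and we let $\delta\to0$.
\end{proof}

\section{The Exponent for Every Splitting Law}

It remains to treat the models outside Theorem \ref{upper}. We do so by describing the path to $e^*$ with $o(\log n)$ bits on average.

Call the larger child of a clade \emph{heavy} and the other \emph{light}, breaking ties by the smallest label. The \emph{heavy path} of a clade is obtained by repeatedly passing to the heavy child. The \emph{class} of a clade $V$ is $\lfloor\log_2|V|\rfloor$. The \emph{turns} are the light clades among $F_2,\ldots,F_{J-1}$, together with the light child of $F_2$; there are none if $J=1$. The turns are nested and their classes are distinct. Let $L_q$ be the turn of class $q$, with $L_q=\emptyset$ if there is none.

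Let $\mathcal P_q$ be the heavy path of the smallest turn of class greater than $q$, or of $[n]$ if there is no such turn. If $L_q\neq\emptyset$, its parent lies on $\mathcal P_q$. Let $q+G_q$ be the class of that parent. List from the top the light children along $\mathcal P_q$ that have class $q$ and whose parents have class $q+G_q$, and let $N_q$ be the position of $L_q$ in this list. Put $G_q=N_q=0$ if $L_q=\emptyset$. Then
\begin{equation}\label{GN}
\sum_qG_q\leq\log_2n,\qquad\sum_q\E\log^2(1+N_q)\leq C\log n.
\end{equation}
The first bound follows by telescoping, since the parent of a turn is contained in the next larger turn. The second is Lemma \ref{wait} in the appendix. We write $\Ent$ for Shannon entropy.

\begin{lemma}\label{code}
For $0\leq q\leq\log_2n$, let $\hat L_q$ be a function of $T$ and $(L_{q'})_{q'>q}$, and let $p_q=\prob(\hat L_q\neq L_q)$. With a constant $C$ that does not depend on these functions,
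$$\Ent(e^*\,|\,T)\leq\log2+C\Big(\log n\sum_qp_q\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Given $T$ and the turns, there are at most two possibilities for $e^*$. Given $T$ and $(L_{q'})_{q'>q}$, we can specify $L_q$ by stating whether the event $E_q=\{\hat L_q\neq L_q\}$ occurs and, if it does, giving $(G_q,N_q)$. Code this pair with the probabilities $(6/\pi^2)^2(1+G)^{-2}(1+N)^{-2}$. Since $\Ent(\ind_{E_q})\leq2\sqrt{p_q}$, we obtain
\begin{align*}
\Ent\big(L_q\,\big|\,T,(L_{q'})_{q'>q}\big)&\leq2\sqrt{p_q}+\E\big[\ind_{E_q}\big(1+2\log(1+G_q)+2\log(1+N_q)\big)\big]\\
&\leq C\sqrt{p_q}\,\big(1+\E G_q+\E\log^2(1+N_q)\big)^{1/2}.
\end{align*}
Now sum over $q$, using the chain rule, the Cauchy--Schwarz inequality and \eqref{GN}.
\end{proof}

The next lemma will let us recognize most turns when $\bar\mu$ is not regularly varying. Call $q$ \emph{intermediate} if $\log n\leq2^q\leq n/\log n$. Only $O(\log\log n)$ classes are not intermediate. Let $F^{(q)}$ be the largest $F_j$ with fewer than $2^{q+1}$ leaves, where $F_0=\emptyset$. If $L_q$ is one of the $F_j$, then $L_q=F^{(q)}$.

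\begin{lemma}\label{flag}
Suppose that $c=0$ and that $\bar\mu$ is not regularly varying. Fix $\delta\in(0,1/2)$. Let $\mathcal B_q$ be the event that $F^{(q)}$ has class $q$ and that none of its bushes has more than $(1-\delta)|F^{(q)}|$ leaves. For each $n$ and $q$ we can declare certain rooted trees to be \emph{flagged}, so that the following probabilities tend to zero uniformly over intermediate $q$:
\begin{enumerate}
\item[(i)] the probability that an ordinary tree on any given leaf set of class $q$ is flagged;
\item[(ii)] the probability that $\mathcal B_q$ occurs and the subtree of $T$ on $F^{(q)}$ is not flagged.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that every sequence of pairs $(n,q)$, with $n\to\infty$ and $q$ intermediate, has a subsequence along which both probabilities can be made arbitrarily small. Write $M=2^q$ and $F=F^{(q)}$. We may assume that $\prob(|F|\geq M)$ is bounded away from zero, since otherwise we flag nothing along a subsequence. We condition on $|F|\geq M$.

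For a rooted tree $\tau$ with $m$ leaves, let $\cZ_\tau$ consist of $1$ and the numbers $1-|V|/m$, where $V$ runs over the clades containing the smallest leaf. We use the Hausdorff metric on the compact space of nonempty closed subsets of $[0,1]$. For ordinary trees, the proof of Lemma \ref{spine} and the Glivenko--Cantelli theorem show that $\cZ_\tau\to\cZ(\mu)$ in law as $m\to\infty$.

We now identify the possible limits for the subtree on $F$. Let $\cS=\{1-S_i/|F|:F_i\subseteq F\}$, and write $F=A_1\cup\cdots\cup A_h$ with $h$ maximal. Given $h$, the marks $A_1,\ldots,A_h$ are exchangeable, because all conditions imposed on them involve only their union. Moreover,
\begin{equation}\label{overlap}
\frac1M\Big(\sum_{i\leq h}|A_i|-|F|\Big)\to0\quad\text{in probability.}
\end{equation}
To see this, drop the conditioning and consider the marks of size less than $2M$ up to the stopping time $h+1$. For each of them, the conditional mean number of previously marked leaves is at most $4M/n$ times the conditional mean number of new leaves. These new leaves number at most $4M$ in total. So the left side of \eqref{overlap} has mean at most $16M/n\to0$.

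It follows that $\cS$ is within $o(1)$, in probability, of the range of $t\mapsto\sum_ix_i\ind\{U_i\leq t\}$ on $[0,1]$. Here $x_1\geq x_2\geq\cdots$ are the sizes of $A_1,\ldots,A_h$, normalized to have sum one, and the $U_i$ are iid uniform and independent of them. Pass to a subsequence along which $(x_i)$ converges in law. The terms with $i>k$ differ from $t\sum_{i>k}x_i$ by $O_P(k^{-1/2})$ uniformly in $t$, since $\sum_{i>k}x_i^2\leq1/k$. Therefore $\cS$ converges in law to the closed range $\cS_\infty$ of
\begin{equation}\label{exch}
t\mapsto\Big(1-\sum_ix_i\Big)t+\sum_ix_i\ind\{U_i\leq t\},
\end{equation}
where $(x_i)$ now denotes the limit. This is Kallenberg's representation \cite{kallenberg}.

Order the leaves of $F$ by bushes from the top, and randomly within bushes. The relative position of the smallest leaf converges in law to a uniform variable $U$. Pass to a further subsequence along which this position, $\cS$, $\ind_{\mathcal B_q}$ and the set $\cZ_\tau$ of the subtree on $F$ converge jointly. By Skorokhod's theorem we may take the convergence to be almost sure. Call the last limit $\cZ_\infty$. On the event that $\ind_{\mathcal B_q}\to1$, there are two cases.

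Suppose that $0$ is isolated in $\cS_\infty$. Its first gap is then $(0,x)$ with $0<x\leq1-\delta$. The top bushes hold a vanishing fraction of $F$, and the next split has proportions tending to $x$ and $1-x$. Since $U>0$, the path to the smallest leaf passes through this split. Hence $0$ is isolated in $\cZ_\infty$.

Suppose instead that $0$ is not isolated in $\cS_\infty$. Then $\cS_\infty$ has a point in $(0,U)$. The path to the smallest leaf follows the clades $F_i$ at least that far, so $\cZ_\infty$ and $\cS_\infty$ agree near $0$. If $\sum_ix_i<1$, then $\cZ_\infty$ has positive Lebesgue measure. If $\sum_ix_i=1$, then infinitely many $x_i$ are positive. Let $\cN_z(u)$ be the number of gaps of a closed set that lie in $[0,u]$ and are longer than $z$. By the Glivenko--Cantelli theorem for the $U_i$, the ratio $\cN_z(u)/\cN_z(1)$ for $\cS_\infty$ converges, as $z\to0$, to the continuous inverse of the strictly increasing function \eqref{exch}. So $\cZ_\infty$ has the following property:
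\begin{quote}
$(*)$ For some rational $u_0>0$, the ratio $\cN_z(u)/\cN_z(u_0)$ converges on $[0,u_0]$, as $z\to0$, to a continuous function that is positive on $(0,u_0]$.
\end{quote}

On the other hand, $\mu$ is infinite, since otherwise $\bar\mu$ would be regularly varying with index $0$. So almost surely $0$ is not isolated in $\cZ(\mu)$. This set also has measure zero, and it fails $(*)$ by Lemma \ref{rigid} in the appendix. The law of $\cZ(\mu)$ is thus singular with respect to the law of $\cZ_\infty$ restricted to $\{\ind_{\mathcal B_q}\to1\}$. For any $\eta>0$ there is then an open set $\mathcal O$ that has mass at least $1-\eta$ under the first law, and whose closure has mass at most $\eta$ under the second. Flag $\tau$ when $\cZ_\tau\notin\mathcal O$. By the portmanteau theorem, both probabilities have limit superior at most $\eta$.
\end{proof}

\begin{theorem}\label{irregular}
Suppose that $c>0$, or that $\bar\mu$ is not regularly varying with an index in $(0,1)$. Then $K(n,\varepsilon)=n^{o(1)}$ for every fixed $\varepsilon\in(0,1)$.
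\end{theorem}

\begin{proof}
Rank the edges by their conditional probability of being $e^*$ given $T$. The rank of an edge is at most the reciprocal of this probability. By Markov's inequality, the first $K$ edges miss $e^*$ with probability at most $\Ent(e^*\,|\,T)/\log K$. So it suffices to prove that $\Ent(e^*\,|\,T)=o(\log n)$, for which we use Lemma \ref{code}. Below, $q$ is intermediate, $M=2^q$ and $u=n/M\to\infty$, and all estimates are uniform in $q$. The other classes, and the class of the smallest turn, contribute $O(\log\log n)$ to $\sum_qp_q$.

\emph{Case 1: $c>0$, or $\bar\mu$ has index $1$.} Take $\hat L_q=\emptyset$. If some $F_j$ is a turn of class $q$, then a mark of size at least $M$ arrives no later than the time at which $2M$ leaves have been marked. The second factorial moment of the binomial shows that such marks arrive at rate at most $2I_2$, where $I_2=\int\min\{uy,1\}^2\mu(dy)$. Up to that time, the sum of the $\min\{|B_j|/M,1\}$ is at most $3$. Its drift is at least a constant times
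$$I_1=cu+\int\min\{uy,1\}\,\mu(dy).$$
The time therefore has mean at most $C/I_1$, and the probability of such a turn is at most $CI_2/I_1$. If $c>0$, this tends to zero because $I_2=o(u)$ by dominated convergence. If the index is $1$, it tends to zero because $I_2\sim2\bar\mu(1/u)$ and $I_1/\bar\mu(1/u)\to\infty$ by Karamata's theorem. Thus $\sum_qp_q=o(\log n)$.

\emph{Case 2: $c=0$ and $\bar\mu$ has index $0$.} Again take $\hat L_q=\emptyset$. If some $F_j$ has class $q$, then marks of total size at least $M$ arrive before the first mark of size at least $2M$. Marks of size at least $2M$ arrive at rate at least $\bar\mu(2/u)/2$. By Chebyshev's inequality for large $uy$, the total size of the smaller marks grows at mean rate
$$\int\E\big[\Bin(n,y);\,\Bin(n,y)<2M\big]\,\mu(dy)\leq CM\int\min\Big\{uy,\frac1{uy}\Big\}\,\mu(dy).$$
The last integral equals $\int_0^1\bar\mu(t/u)\,dt-\int_1^\infty t^{-2}\bar\mu(t/u)\,dt$, which is $o(\bar\mu(1/u))$ by Potter's bounds and dominated convergence. Markov's inequality gives $\sum_qp_q=o(\log n)$.

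\emph{Case 3: $c=0$ and $\bar\mu$ is not regularly varying.} Fix $\delta\in(0,1/2)$ and an integer $G\geq1$. The \emph{candidates} are the light children along $\mathcal P_q$ that have class $q$ and whose parents have class at most $q+G$. They are disjoint subsets of a clade with fewer than $2^{q+G+1}$ leaves, so there are at most $2^{G+1}$ of them. Using Lemma \ref{flag}, let $\hat L_q$ be the flagged candidate if there is exactly one, and $\emptyset$ otherwise.

Condition on the sets $B_1,\ldots,B_J$, which determine the turns and the bush that $\mathcal P_q$ enters. Condition also on the splits along the heavy path of that bush. Every candidate other than $L_q$ then carries an ordinary tree. By (i), the probability that any of them is flagged is $o(1)$. By (ii), the remaining errors occur, up to probability $o(1)$, only when $L_q$ is a turn for which one of the following holds:
\begin{itemize}
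\item $L_q$ is the smallest turn;
\item $G_q>G$, which by \eqref{GN} happens for at most $G^{-1}\log_2n$ classes;
\item $L_q$ is not the smallest turn, and one bush holds more than a fraction $1-\delta$ of it.
\end{itemize}
In the last situation the next smaller turn is disjoint from that bush, so it has fewer than $\delta|L_q|$ leaves. This happens for at most $\log n/\log(1/\delta)$ classes. Hence
$$\sum_qp_q\leq\frac{\log_2n}{G}+\frac{\log n}{\log(1/\delta)}+o(\log n).$$
Apply Lemma \ref{code}, and then let $G\to\infty$ and $\delta\to0$.
\end{proof}

The three theorems combine to give the main result.

\begin{theorem}\label{main}
For every sampling-consistent binary Markov branching model $(\nu,c)$ and every fixed $\varepsilon\in(0,1)$,
$$\lim_{n\to\infty}\frac{\log K(n,\varepsilon)}{\log n}=\kappa,$$
where $\kappa$ is given by \eqref{kappa}.
\end{theorem}

\begin{proof}
If $c=0$ and $\bar\mu$ is regularly varying with index in $(0,1)$, the upper bound follows from Theorem \ref{upper} by letting $d\uparrow D$, or from $K\leq2n-1$ if $D=0$. Otherwise it follows from Theorem \ref{irregular}. The lower bound is trivial if $\kappa=0$, and follows from Theorem \ref{lower} if $\kappa>0$.
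\end{proof}

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$ and a model $(\nu,c)$.
\begin{enumerate}
\item[(a)] We have $K(n,\varepsilon)=n^{o(1)}$ unless all of the following hold: $c=0$, Lebesgue measure is absolutely continuous with respect to $\nu$, and $y^\alpha\bar\mu(y)$ has a finite positive limit for some $\alpha\in(0,1)$.
\item[(b)] Unless the model is the uniform tree, $K(n,\varepsilon)=O(n^{1-\eta})$ for some $\eta>0$ that depends only on the model.
\item[(c)] If $c=0$, $\bar\mu$ is regularly varying with index in $(0,1)$, and $D>1$, then $\sup_nK(n,\varepsilon)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $c=0$ and $I(\rho_\alpha\,|\,b\mu)<\infty$. Then $\rho_\alpha\ll\mu$. By \eqref{var} and the Cauchy--Schwarz inequality, $\sqrt{b\bar\mu(y)}-\sqrt{\rho_\alpha((y,1))}$ is bounded, so $by^\alpha\bar\mu(y)\to\sin(\pi\alpha)/\pi$. This proves (a). It also shows that at most one pair $(\alpha,b)$ gives a finite value in \eqref{kappa}.

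Consequently $\kappa=1$ forces $c=0$ and $b\mu=\rho_\alpha$ for some $(\alpha,b)$. Then $\nu$ has density proportional to $y^{-1-\alpha}(1-y)^{\alpha-2}$. Symmetry gives $\alpha=1/2$, which is the uniform tree. This proves (b). For (c), take $1<d<D$ in Theorem \ref{upper}.
\end{proof}

\begin{remark}
The polynomial regime is fragile. Start from the density $(y(1-y))^{-3/2}$ of the uniform tree, where a linear number of edges is needed. Either set it to zero on an arbitrarily short symmetric interval around $1/2$, or multiply it by $\log(1/(y(1-y)))$. In both cases the index is still $1/2$, but $D=\infty$ by the preceding proof. Boundedly many edges then suffice.
\end{remark}

\begin{remark}
When $D$ is finite it is a single integral. For example, if $c=0$ and $\nu(dy)=(y(1-y))^{-1-\alpha}dy$ with $0<\alpha<1$, then $b=\alpha\sin(\pi\alpha)/\pi$ and
$$D=1-2\alpha+b\int_0^1\frac{(1-y)^{-\alpha}-(1-y)^{\alpha-1}}{y^{1+\alpha}}\,dy=1-2\alpha-\frac{\Gamma(1-\alpha)}{\Gamma(\alpha)\Gamma(1-2\alpha)},$$
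by analytic continuation of the beta integral. When $\kappa=0$, we have not determined the order of $K(n,\varepsilon)$ outside the setting of Corollary \ref{cor}(c).
\end{remark}

\section{Appendix}

The first lemma supplies the drift estimate in Theorem \ref{upper}. The integral on its left side is a positive multiple of $\E[\psi(|B_j|/s)\,|\,S_{j-1}=s]$.

\begin{lemma}\label{rv}
Let $c=0$ and let $\bar\mu$ be regularly varying with index $\alpha\in(0,1)$. Let $\psi$ be continuous on $[0,\infty)$, with $|\psi(t)|\leq C\min\{t,t^a\}$ for some $0<a<\alpha$. With $m=n-s$, as $s\to\infty$ and $n/s\to\infty$,
$$\frac1{\bar\mu(s/m)}\int\E\,\psi\big(\Bin(m,y)/s\big)\,\mu(dy)\to\int_0^\infty\psi(t)\,\alpha t^{-1-\alpha}dt.$$
\end{lemma}

\begin{proof}
Substitute $t=my/s$. The variable $\Bin(m,y)/s$ has mean $t$ and variance at most $t/s$. So the integrand converges to $\psi(t)$ locally uniformly, and by Jensen's inequality it is bounded in absolute value by $C\min\{t,t^a\}$. The image of $\mu/\bar\mu(s/m)$ has tail $\bar\mu(ts/m)/\bar\mu(s/m)\to t^{-\alpha}$. By Potter's bounds, for any small $\eta>0$ this tail is eventually at most $C\max\{t^{-\alpha-\eta},t^{-\alpha+\eta}\}$. Taking $\eta<\min\{1-\alpha,\alpha-a\}$ makes the contributions of small and large $t$ uniformly negligible.
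\end{proof}

The next bound holds for every $(\nu,c)$.

\begin{lemma}\label{wait}
For $n\geq3$, we have $\sum_q\E\log^2(1+N_q)\leq C\log n$.
\end{lemma}

\begin{proof}
Let $M=2^q$. Since $N_q\leq n/M$, we may assume that $M\leq n/8$. Let $A_1',A_2',\ldots$ be the marks of size at least $M$; if such marks have rate zero, then $N_q=0$. They are iid, and we write $s_l=|A_l'|$. By Markov's inequality, a uniform set of a given size has at least half of its leaves outside a fixed set of size at most $n/4$ with probability at least $1/2$. In particular, the events $\mathcal E_l=\{|A_1'\cup\cdots\cup A_{l-1}'|<2M\}$ satisfy
$$\sum_l\prob(\mathcal E_l)\leq\sum_l\prob\big(\Bin(l-1,1/2)<4\big)\leq C.$$

Suppose that $L_q\neq\emptyset$. Its heavy sibling is a bush, created by some mark $A_l'$. All earlier marks lie in $L_q$, so $\mathcal E_l$ occurs. The parent of $L_q$ has between $s_l$ and $2s_l$ leaves. The clades listed before $L_q$ in the definition of $N_q$ are bushes created by distinct marks among $A_{l+1}',A_{l+2}',\ldots$, and their parents have fewer than $4s_l$ leaves. Hence $N_q\leq1+W_l$, where $W_l$ is the least $k$ with
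$$|A_{l+1}'\cup\cdots\cup A_{l+k}'|\geq\min\{4s_l,n\}.$$

Let $v_l$ be the value at $s=s_l$ of $\prob(|A_1'|\geq s)$. If $s_l\leq n/16$, then until time $W_l$ each further mark adds at least $s_l/2$ leaves to this union with probability at least $v_l/2$. If $s_l>n/16$, each further mark contains any given leaf with probability at least $v_l/16$. Put $\lambda_l=1$ in the first case and $\lambda_l=\log n$ in the second. In both cases,
$$\E[W_l\,|\,A_1',\ldots,A_l']\leq C\lambda_l/v_l.$$
Now $v_l$ is independent of $\mathcal E_l$, and $\E v_l^{-1/2}\leq2$ because $\prob(v_l\leq x)\leq x$. It follows that
$$\E\sum_l\ind_{\mathcal E_l}\big((2+W_l)/\lambda_l\big)^{1/2}\leq C.$$
Finally, $\log^2(1+N_q)\leq C((2+W_l)/\lambda_l)^{1/2}+2\log^2\lambda_l$. The last term vanishes unless the parent of $L_q$ has more than $n/16$ leaves, which is true of at most four turns. Summing over $q$ gives the bound $C\log n+8(\log\log n)^2$.
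\end{proof}

The last lemma derives regular variation from the property $(*)$ stated in the proof of Lemma \ref{flag}.

\begin{lemma}\label{rigid}
Suppose that $c=0$ and $\mu$ is infinite. If $\cZ(\mu)$ satisfies $(*)$ with positive probability, then $\bar\mu$ is regularly varying.
\end{lemma}

\begin{proof}
Almost surely, for all $t_1<t_2$, the number of atoms with time in $(t_1,t_2]$ and $y>z$ is asymptotic to $(t_2-t_1)\bar\mu(z)$ as $z\to0$. This is the strong law for rational endpoints, and it extends to all endpoints by monotonicity. Also, $Y$ is strictly decreasing and $Y_{0+}=1$. Fix a realization with these properties that satisfies $(*)$. Choose $t_0>0$ with $1-Y_{t_0}\leq u_0$, and for $0<t\leq t_0$ put
$$f(t)=\lim_{z\to0}\frac{\cN_z(1-Y_t)}{\cN_z(u_0)},\qquad g_z(t)=\frac{\bar\mu(z/Y_t)}{\cN_z(u_0)}.$$
By $(*)$, the function $f$ is positive and nondecreasing, with $f(0+)=0$.

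An atom $(s,y)$ creates a gap of length $Y_{s-}y$. This length is at least $Y_ty$ for $s\leq t$, and at most $Y_ty$ for $s>t$. Therefore, for $0<t_1<t<t_2\leq t_0$,
$$\frac{f(t_2)-f(t)}{t_2-t}\leq\liminf_{z\to0}g_z(t)\leq\limsup_{z\to0}g_z(t)\leq\frac{f(t)-f(t_1)}{t-t_1}.$$
So $f$ is concave, and $g_z(t)\to f'(t)$ at every point of differentiability. Since $f(0+)=0$ and $f>0$, these derivatives are positive for small $t$.

Consider the set of $v>0$ for which $\bar\mu(vz)/\bar\mu(z)$ has a finite positive limit as $z\to0$. It is a multiplicative group. It contains $Y_t/Y_{t'}$ for all small points of differentiability $t<t'$, and hence contains numbers different from $1$ and arbitrarily close to $1$. It is therefore dense in $(0,\infty)$. A monotone function with this property is regularly varying \cite[Section 1.10]{bgt}.
\end{proof}

\end{document}
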